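\documentclass[11pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}
\title{Testing for no cointegration in high frequency data with exogenous drift: an Anderson inequality for singular values}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Clinet and Potiron test for no cointegration between driftless It\^o semimartingales, and recommend ignoring the drift in practice. We ask whether this can be justified for some statistic. For their Dickey--Fuller statistic it cannot: a smooth bounded drift sends the null rejection probability to one. For the smallest eigenvalue of a variance ratio matrix it can. We keep their setting of summable jumps, ergodic volatility with leverage and a common volatility factor, which we take of bounded variation. Among all drifts that are independent of the driving Brownian motion, and of somewhat smaller order than $\Delta^{-1/2}$ for a sampling gap $\Delta$, zero drift is asymptotically least favorable. The driftless critical values therefore give exact asymptotic size over this class, without detrending. The test is consistent under a sharp condition on the drift of the residual. The main tool is a new inequality: adding a fixed matrix to a centered Gaussian matrix with i.i.d.\ columns, of arbitrary covariance, stochastically increases each of its singular values.
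\end{abstract}

\noindent\textbf{Keywords}: Anderson's inequality; cointegration; deflation; drift; high frequency data; least favorable distribution; noncentral Wishart matrix

\section{Introduction}

Whether several wandering prices are tied together in the long run is usually decided by testing the null hypothesis that they are not \cite{EG,PO}. Clinet and Potiron \cite{CP} carry this approach over to It\^o semimartingales observed with gap $\Delta\to0$ up to a horizon $T\to\infty$. They truncate the returns to remove jumps, as in \cite{Man}. They then deflate them, as in \cite{Bea}, to remove a common non-ergodic volatility factor $\sigma^M$. The residual based Dickey--Fuller statistic $\Psi$ of the transformed data has its classical null limit.

This result requires prices without drift. Over a long horizon a drift contributes a term of order $T$, against $\sqrt T$ for the martingale part. Moreover, deflation turns even a constant drift into a nonlinear trend. Section 4.2 of \cite{CP} detrends a constant drift and obtains a null limit that depends on the whole curve $\sigma^M$. General drifts are set aside there, and simulations lead the authors to recommend ignoring the drift. We ask whether this recommendation can be made into a theorem. \emph{Is there a consistent test whose driftless critical values remain valid whatever the shape of the drift?}

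Two bodies of work bear on the question. The first concerns trends in cointegration tests. A linear trend in the regressors changes the null limit of residual based tests \cite{Han}, and using the wrong limit distorts the size \cite{HH}. The usual response is to specify the trend, or to choose among a few specifications \cite{DLS}. M\"uller and Watson \cite{MW} allow a very general common trend, but their null hypothesis is that a given vector cointegrates. We know of no result that identifies the size of a consistent test of no cointegration over trends of unrestricted shape.

The second concerns shifted Gaussian matrices. By Anderson's inequality \cite{And}, a shift stochastically increases any norm of a centered Gaussian vector. This covers a single series, or a known cointegrating vector. An unknown vector leads to a smallest singular value, whose sublevel sets are not convex. For matrices with i.i.d.\ entries, the comparison was proved by Perlman and Olkin \cite{PeO}. \'Sniady \cite{Sni} obtained a monotone coupling in the complex case, and its real version settled a conjecture of Sankar, Spielman and Teng \cite{BKMS}. See \cite{SM,HSW} for recent developments. These arguments use the invariance of the noise under rotations on both sides. In the dynamic proofs, this is what makes the singular values an autonomous diffusion. The matrix that arises in cointegration has rows with variances $(\pi j)^{-2}$, $j\ge1$, so that one of the two invariances is lost.

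We prove three things. First, Theorem \ref{thm:and} establishes the comparison for each singular value, with an arbitrary covariance between the rows and an arbitrary shift. The proof lets the threshold diffuse in place of the matrix. Second, we use it to show that zero drift is least favorable, among exogenous drifts, for a smallest eigenvalue statistic computed from truncated and deflated returns (Theorem \ref{thm:size}). The critical values depend only on the number of assets. The test detects an autoregressive root $\rho$ in the residual whenever $n(1-\rho)\to\infty$, where $n=T/\Delta$, provided that the drift of the residual is $o(n(1-\rho)/\sqrt T)$ (Theorem \ref{thm:power}). Third, we show that the choice of statistic matters: under a smooth bounded drift, $\Psi$ can reject a true null with probability tending to one (Proposition \ref{prop:DF}).

The results have limitations. The drift may be random, but it must be independent of the Brownian motion that drives the prices. Some restriction of this kind is unavoidable, since error correction is itself a drift. The test is not similar, and it can be conservative when a drift is present. As in \cite{CP}, the non-ergodic part of volatility is common to all assets and there is no microstructure noise. We report no simulations.

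Section 2 sets out the framework and Section 3 states the matrix inequality. Section 4 constructs the test, gives its limit theory and examines $\Psi$. Section 5 concludes. Proofs are in the Appendix.

\section{The framework: cointegration with drift}

We observe $p\ge2$ prices $V_i=(X_i^\top,Y_i)^\top$, with $X_i\in\R^{p-1}$, at times $t_i=i\Delta$, $0\le i\le n$, where $T=n\Delta$. We write $\Delta A_i=A_i-A_{i-1}$, and $A_i=A_{t_i}$ for a process in continuous time. Let $W$ be a standard $p$-dimensional Brownian motion for a filtration $(\F_t)$, and let
\begin{equation}\label{eq:U}
U_t=\begin{pmatrix}X^c_t\\ Z_t\end{pmatrix}
=U_0+\int_0^t b_s\,ds+\int_0^t\sigma^M_{s/T}\,\sigma_s\,dW_s .
\end{equation}
Here $\sigma$ is a predictable $p\times p$ matrix process and $\sigma^M$ is a deterministic scalar function on $[0,1]$. The observations are
\begin{equation}\label{eq:V}
V_i=V_i^c+J_i,\qquad
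V_i^c=\begin{pmatrix}X_i^c\\ c_0+\alpha_0^\top X_i^c+\epsilon_i\end{pmatrix},\qquad
\epsilon_i=\rho\,\epsilon_{i-1}+\Delta Z_i,\quad \epsilon_0=0 .
\end{equation}
The process $J$ carries the jumps, $(c_0,\alpha_0)$ is fixed, and $\rho\in[0,1]$ may depend on $n$. The null hypothesis of no cointegration is $\mathcal H_0:\rho=1$. For $p=2$ and $b=0$ this is the model of \cite{CP}.

The test uses a truncation level $a\Delta^{\varpi}$, with $a>0$ fixed, and a number of blocks $L=L_n$.

\medskip\noindent\textbf{Assumption [A]:} $T\to\infty$ and $\Delta\to0$.

\medskip\noindent\textbf{Assumption [B]:} $\sigma^M$ has bounded variation and $\inf\sigma^M>0$. With $\Sigma_t=\sigma_t\sigma_t^\top$, there are $q>2$ and a positive definite $\Omega=(\omega_{ij})$ such that $\sup_t\E|\Sigma_t|^q<\infty$ and
\[
e(T):=\sup_{u\in[0,1]}\E\Big|\frac1T\int_0^{uT}(\Sigma_t-\Omega)\,dt\Big|\to0 .
\]

\noindent\textbf{Assumption [C]:} For some $r\in(0,1)$ and $K<\infty$, we have $\E(|\Delta J_i|^r\wedge1)\le K\Delta$ for all $i$ and $n$. Moreover $0<\varpi\le1/2-1/q$ and $T\Delta^{2\varpi(1-r)}\to0$.

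\medskip\noindent\textbf{Assumption [D]:} The path $b=b^n$ is $\F_0$-measurable, and $\sup_{t\le T}|b_t|\le\bar b_n$ for a deterministic $\bar b_n$. Moreover
\[
L\to\infty,\qquad L^3\big(e(T)+T^{-1}\big)\to0,\qquad L\,\bar b_n\sqrt\Delta\to0 .
\]

\begin{remark}
Apart from the condition on $\sigma^M$, Assumptions [A]--[C] follow from the standing assumptions of \cite{CP}. Volatility and jumps may depend on $W$ and on $b$. The $\sigma$-field $\F_0$ need not be trivial, so [D] allows random drifts that are independent of $W$. It imposes no smoothness, stationarity or ergodicity on them. A suitable $L$ exists whenever $\bar b_n\sqrt\Delta\to0$. If $e(T)$ and $\bar b_n\sqrt\Delta$ are bounded by negative powers of $T$, then $L=\lceil\log T\rceil$ will do.
\end{remark}

\section{An Anderson inequality for singular values}

Let $s_1(G)\ge s_2(G)\ge\cdots$ denote the singular values of a matrix $G$.

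\begin{theorem}\label{thm:and}
Let $\Xi$ be an $m\times p$ matrix with independent $N(0,1)$ entries. For all $A\in\R^{m\times m}$, $M\in\R^{m\times p}$, $1\le k\le m\wedge p$ and $c\ge0$,
\[
\Pp\big(s_k(M+A\Xi)\le c\big)\le\Pp\big(s_k(A\Xi)\le c\big).
\]
\end{theorem}

Equivalently, each ordered eigenvalue of the noncentral Wishart matrix $(M+A\Xi)(M+A\Xi)^\top$ stochastically dominates its central counterpart, whatever the covariance $AA^\top$. The case $k=1$ is Anderson's inequality, and the case $A=I$ is the known one discussed in the Introduction.

The proof is an induction on $m$. For invertible $A$, the event $\{s_k>c\}$ says that $GG^\top-D$ has at least $k$ positive eigenvalues, where $G$ is a shifted standard Gaussian matrix and $D=c^2(A^\top A)^{-1}$. If $D$ is singular, one row and one column can be eliminated. If it is not, the probability solves a parabolic equation in $D$ and the noise variance, with coefficients that do not depend on $M$. A maximum principle then carries the inequality from the boundary of the positive semidefinite cone to its interior. The associated diffusion is a Wishart process \cite{Bru} with $m+1-p$ degrees of freedom, stopped at the boundary. For $m=1$ this is the Siegmund duality \cite{Sie} between squared Bessel processes of dimensions $p$ and $2-p$.

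For $x\in L^2([0,1],\R^p)$, put $\bar x=\int_0^1x_u\,du$ and
\[
S(x)=\int_0^1(x_u-\bar x)(x_u-\bar x)^\top du,\qquad \lambda(x)=\lambda_{\min}\big(S(x)\big).
\]
Let $F_p$ be the distribution function of the smallest eigenvalue of $\sum_{j\ge1}(\pi j)^{-2}z_jz_j^\top$, where the $z_j$ are independent $N(0,I_p)$ vectors.

\begin{corollary}\label{cor:BM}
The function $F_p$ is continuous and $F_p(0)=0$. For every deterministic $f\in L^2([0,1],\R^p)$ and $c\ge0$,
\[
\Pp\big(\lambda(f+W)\le c\big)\le\Pp\big(\lambda(W)\le c\big)=F_p(c).
\]
\end{corollary}

\begin{remark}\label{rem:two}
Theorem \ref{thm:and} fails if a covariance is allowed on both sides. Take $m=p=2$ and consider $M+\operatorname{diag}(2,1)\,\Xi\operatorname{diag}(t,1)$ as $t\to\infty$. Its second singular value is asymptotically the distance from the second column to the line spanned by the first. Given the first column, this distance is the modulus of a centered Gaussian variable. The variance exceeds $1$ almost surely, and does not depend on $t$, when $M=0$. It tends to $1$ when $M=\operatorname{diag}(t^2,0)$.

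Similarly, Corollary \ref{cor:BM} fails for the least squares residual variance $\det S/S_{11}$, $p=2$, which underlies the statistic $\widehat P_u$ of \cite{PO}. For $f_u=(t\cos\pi u,0)^\top$ and $t\to\infty$, the regression removes the leading eigenfunction of the covariance of $W^2-\overline{W^2}$. The mean residual variance then tends to $1/6-\pi^{-2}$, which is strictly less than its value at $f=0$.
\end{remark}

\section{An eigenvalue test for no cointegration}

\subsection{Construction of the test and limit theory}

We truncate as in \cite{CP}, setting $\widetilde\Delta V_i=\Delta V_i\,\one\{|\Delta V_i|_\infty\le a\Delta^\varpi\}$. We also deflate, but with weights that vary slowly. Split $\{1,\dots,n\}$ into consecutive blocks $I_1,\dots,I_L$ of sizes $\lfloor n/L\rfloor$ or $\lceil n/L\rceil$. Using the first asset, let
\[
C_\ell=\frac1{|I_\ell|\Delta}\sum_{i\in I_\ell}\big(\widetilde\Delta V_i^1\big)^2,\qquad C_{L+1}=C_L .
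\]
If $i$ is the $(j+1)$-th element of $I_\ell$, define the weight $w_i$ by
\begin{equation}\label{eq:w}
-2\log w_i=\Big(1-\frac j{|I_\ell|}\Big)\log C_\ell+\frac j{|I_\ell|}\log C_{\ell+1}.
\end{equation}
Put $\mathcal V_i=\sum_{j=1}^iw_j\widetilde\Delta V_j$ and $\overline{\mathcal V}=n^{-1}\sum_{i=1}^n\mathcal V_i$. The statistic is
\begin{equation}\label{eq:Lambda}
\Lambda=\inf_{v\in\R^p}\frac{n^{-1}\sum_{i=1}^n\big(v^\top(\mathcal V_i-\overline{\mathcal V})\big)^2}{\sum_{i=1}^n(v^\top\Delta\mathcal V_i)^2},
\end{equation}
where the infimum is over vectors with a nonzero denominator. We set $\Lambda=\infty$ if some $C_\ell$ vanishes. At level $\delta\in(0,1)$, we reject $\mathcal H_0$ when $\Lambda\le c_\delta$, where $c_\delta>0$ is the $\delta$-quantile of $F_p$.

The form of (\ref{eq:Lambda}) is classical. Up to the factor $n$, it is the reciprocal of the Durbin--Watson ratio of \cite{SB}, minimized over all portfolios. The statistic $\widehat P_z$ of \cite{PO} is a trace built from a similar pair of matrices. The new point is its behavior under drift.

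\begin{theorem}\label{thm:size}
Assume \textnormal{[A]--[D]} and $\mathcal H_0$. For every $c>0$,
\[
\limsup_{n\to\infty}\Pp(\Lambda\le c)\le F_p(c),
\]
and $\Pp(\Lambda\le c)\to F_p(c)$ when $b=0$. Consequently
\[
\lim_{n\to\infty}\ \sup_b\ \Pp(\Lambda\le c_\delta)=\delta,
\]
where the supremum is over all $\F_0$-measurable drifts bounded by $\bar b_n$.
\end{theorem}

Thus no enlargement of the critical value is needed to protect against drift. In particular, linear trends combined with an unknown curve $\sigma^M$ can be handled with one fixed table of critical values. This addresses the difficulty raised in Section 4.2 of \cite{CP}, by means of a least favorable distribution rather than a pivotal one.

We turn to the alternative. Let $\bar b_n^Z$ be a deterministic bound on the last coordinate $b^Z$ of $b$.

\begin{theorem}\label{thm:power}
Assume \textnormal{[A]--[D]} and $\beta_n:=n(1-\rho)\to\infty$. Then
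\[
\Lambda=O_\Pp\Big(\frac1{\beta_n}+\frac{T(\bar b_n^Z)^2}{\beta_n^2}+T\Delta^{2\varpi(1-r)}\Big).
\]
In particular, if $\bar b_n^Z=o(\beta_n/\sqrt T)$, then $\Pp(\Lambda\le c_\delta)\to1$.
\end{theorem}

The drift of $X$ is restricted only by [D]. For fixed $\rho<1$, which is the alternative of cointegration in \cite{CP}, the condition on $b^Z$ also follows from [D]. For a residual of Ornstein--Uhlenbeck type, $\rho=1-\theta\Delta$ with $\theta>0$ fixed, it reads $\bar b_n^Z=o(\sqrt T)$.

\begin{remark}\label{rem:sharp}
No test can improve on the order $\beta_n/\sqrt T$. Take $\sigma^M=1$, $\sigma=I$, $J=0$, no drift in $X$, $\rho\ge1/2$ and $\beta_n\ge1$. Let $\epsilon^*$ be a Gaussian random walk started at $0$, with step variance $\Delta/\rho$. The sequence $\epsilon_i^*-\rho\epsilon_{i-1}^*$ has covariance $\Delta\one\{i=j\}+\gamma_{ij}$, where
\[
\gamma_{ij}=\frac\Delta\rho\Big((1-\rho)+(1-\rho)^2(i\wedge j-1)\Big).
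\]
Let $(\mu_i)$ be an $\F_0$-measurable centered Gaussian sequence with covariance $\gamma_{ij}$; it is a random walk with a random starting point. Put $b^Z=\mu_i/\Delta$ on $(t_{i-1},t_i]$. Then $\sup|b^Z|=O_\Pp(\beta_n/\sqrt T)$, and $\epsilon$ has the law of $\epsilon^*$. The data therefore have exactly the law of a driftless null model.
\end{remark}

\subsection{The Dickey--Fuller statistic under drift}

We recall the statistic of \cite{CP}, for $p=2$. Fix $0<\gamma'<\gamma<1$, and let $k_n=\lfloor T^\gamma/\Delta\rfloor$ and $l_n=\lfloor T^{\gamma'}/\Delta\rfloor$. The truncated returns are cumulated with weight $0$ for $i\le2k_n$, and with weight
\[
\Big(T^{-\gamma}\sum_{j=i-k_n}^{i-l_n-1}(\Delta X_j)^2\,\one\{|\Delta X_j|\le a\Delta^\varpi\}\Big)^{-1/2}
\]
for $i>2k_n$. Let $\widehat\epsilon_i$ be the residuals from the regression of the second cumulated series on the first and a constant. Then
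\[
\widehat\phi=\frac{\sum_{i=1}^n\widehat\epsilon_{i-1}\Delta\widehat\epsilon_i}{\sum_{i=1}^n\widehat\epsilon_i^{\,2}},\qquad
\Psi=\widehat\phi\,\bigg(\frac{\sum_{i=1}^n\widehat\epsilon_{i-1}^{\,2}}{n^{-1}\sum_{i=1}^n(\Delta\widehat\epsilon_i-\widehat\phi\,\widehat\epsilon_{i-1})^2}\bigg)^{1/2},
\]
and the test rejects for large negative $\Psi$.

\begin{proposition}\label{prop:DF}
Assume \textnormal{[A]}, \textnormal{[C]} and $\mathcal H_0$, with $p=2$, $\sigma^M=1$, $\sigma=I$, $J=0$, $U_0=0$ and $c_0=\alpha_0=0$. Let $b_t=f'(t/T)$, where $f\in C^1([0,1],\R^2)$, $f(0)=0$, and $1,f^1,f^2$ are linearly independent. Let $\kappa$ be the slope and $Q$ the residual in the $L^2[0,1]$ regression of $f^2$ on $f^1$ and a constant. Then
\[
\frac{\Psi}{\sqrt T}\ \xrightarrow{\ \Pp\ }\ \frac{Q(1)^2-Q(0)^2}{2\big((1+\kappa^2)\int_0^1Q(u)^2du\big)^{1/2}} .
\]
\end{proposition}

For example, take $b_t=\big(1,\,3(1-t/T)^2\big)^\top$. With $y=1-u$, we have $Q(u)=-(y^3-0.9y+0.2)$, so that $|Q(0)|=0.3$ and $|Q(1)|=0.2$. Hence $\Psi\to-\infty$, and the true null is rejected with probability tending to one at every nominal level. Reversing a drift in time exchanges $|Q(0)|$ and $|Q(1)|$. So whenever these two numbers differ, either the drift or its reversal has this effect. There is no conflict with the simulations of \cite{CP}, where the horizon is two years and the drift is small relative to the volatility.

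\section{Final remarks}

In the model (\ref{eq:U})--(\ref{eq:V}), an exogenous drift can be ignored when the critical value is chosen, provided that the test is based on the smallest eigenvalue. Proposition \ref{prop:DF} and Remark \ref{rem:two} show that two natural regression based statistics do not share this property.

Theorem \ref{thm:and} compares one singular value at a time, and only with the centered case. We do not know whether the singular values can be compared jointly, which would cover trace statistics such as $\widehat P_z$. Nor do we know whether $s_k(tM+A\Xi)$ is stochastically increasing in $t\ge0$.

\appendix
\section{Proofs}

\subsection{Notation}

For matrices, $\langle A,B\rangle=\tr(A^\top B)$ and $|A|^2=\langle A,A\rangle$. The gradient and the Laplacian in the entries of $B$ are $\nabla_B$ and $\nabla_B^2$. The letter $K$ denotes a constant that may change from line to line.

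Let $n_+(S)$ be the number of positive eigenvalues of a symmetric matrix $S$. By Sylvester's law of inertia, $n_+(BSB^\top)=n_+(S)$ for invertible $B$. Fix $m$, $p$ and an integer $k$. For a positive semidefinite $m\times m$ matrix $D$ and $t>0$, define
\[
h_M(D,t)=\Pp\big(n_+(GG^\top-D)\ge k\big),\qquad G=M+\sqrt t\,\Xi .
\]

\subsection{Preliminary lemmas}

\begin{lemma}\label{lem:pde}
The function $u(B,t)=h_M(BB^\top,t)$ is smooth on $GL_m(\R)\times(0,\infty)$, and
\begin{equation}\label{eq:pde}
2\,\partial_tu=\nabla_B^2u-(p-1)\langle B^{-\top},\nabla_Bu\rangle .
\end{equation}
\end{lemma}

\begin{proof}
We smooth the indicator with a power of the determinant, and remove the power by analytic continuation, a device that goes back to M.~Riesz \cite{Rie}. For $\operatorname{Re}z>0$, put
\[
\chi_z(S)=\one\{n_+(S)\ge k\}\,|\det S|^z,\qquad
f_z(G,B)=\chi_z(GG^\top-BB^\top),
\]
and $u_z(B,t)=\E f_z(M+\sqrt t\,\Xi,B)$.

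\textbf{Step 1.} Let $z>2$ be real. The indicator is locally constant off the set $\{\det S=0\}$. Near that set, the derivatives of $\chi_z$ of order $j\le2$ are locally $O(|\det S|^{z-j})$. Hence $\chi_z$ is $C^2$, its first two derivatives vanish on that set, and they grow at most polynomially.

Where $S=GG^\top-BB^\top$ is invertible, put $R=S^{-1}$ and $\ell=\log|\det S|$. From $d\ell=\tr(R\,dS)$ and $dR=-R\,dS\,R$ we get $\nabla_G\ell=2RG$, $\nabla_B\ell=-2RB$ and
\begin{align*}
\nabla_G^2\ell&=2p\tr R-2\tr R\,\tr(G^\top RG)-2|RG|^2,\\
\nabla_B^2\ell&=-2m\tr R-2\tr R\,\tr(B^\top RB)-2|RB|^2 .
\end{align*}
Now $\tr(G^\top RG)-\tr(B^\top RB)=\tr(RS)=m$ and $|RG|^2-|RB|^2=\tr(RSR)=\tr R$. Therefore
\[
(\nabla_G^2-\nabla_B^2)\ell=2(p-1)\tr R,\quad
|\nabla_G\ell|^2-|\nabla_B\ell|^2=4\tr R,\quad
\langle B^{-\top},\nabla_B\ell\rangle=-2\tr R .
\]
Locally $f_z$ is either $0$ or $e^{z\ell}$, so
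\[
(\nabla_G^2-\nabla_B^2)f_z=2z(p-1+2z)f_z\tr R=-(p-1+2z)\langle B^{-\top},\nabla_Bf_z\rangle .
\]
The two outer expressions also agree where $\det S=0$, since both vanish there. The heat equation gives $2\partial_tu_z=\E\,\nabla_G^2f_z(M+\sqrt t\,\Xi,B)$, and hence
\begin{equation}\label{eq:pdez}
2\,\partial_tu_z=\nabla_B^2u_z-(p-1+2z)\langle B^{-\top},\nabla_Bu_z\rangle .
\end{equation}

\textbf{Step 2.} Let $\varphi_t$ be the density of $\sqrt t\,\Xi$. For invertible $B$, the substitution $G=BY$ gives
\[
u_z(B,t)=|\det B|^{p+2z}\int_{\R^{m\times p}}\chi_z(YY^\top-I)\,\varphi_t(BY-M)\,dY .
\]
The same formula holds for $u$ with $z=0$, if $\chi_0$ denotes the indicator. Inside the integral, derivatives in $(B,t)$ fall only on $\varphi_t(BY-M)$. They have Gaussian decay in $Y$, locally uniformly in $(B,t)$. So $u$ and $u_z$ are smooth, and each derivative of $u_z$ is holomorphic in $z$ on $\{\operatorname{Re}z>0\}$. By the identity theorem, (\ref{eq:pdez}) holds on this half-plane. Finally $\det(YY^\top-I)\ne0$ for almost every $Y$. By dominated convergence, each derivative of $u_z$ tends to the corresponding derivative of $u$ as $z\downarrow0$. This proves (\ref{eq:pde}).
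\end{proof}

\begin{lemma}\label{lem:cont}
Let $1\le k\le m\wedge p$. Then $h_M$ is continuous at every $(D,t)$ with $D$ positive semidefinite and $t>0$.
\end{lemma}

\begin{proof}
Eigenvalues are continuous functions of the matrix. By dominated convergence, it suffices to show that the $k$-th largest eigenvalue of $GG^\top-D$ is almost surely nonzero.

Suppose that $\dim\ker D\ge k$, and let $E$ be an $m\times k$ matrix with orthonormal columns in $\ker D$. Since $k\le p$, the matrix $E^\top(GG^\top-D)E=(E^\top G)(E^\top G)^\top$ is almost surely positive definite. So the $k$-th eigenvalue is positive.

Otherwise $\dim\ker D<p$. Let the columns of $G_0$ be an orthonormal basis of $\ker D$, completed by zero columns. Then $G_0G_0^\top-D$ is invertible. So $\det(GG^\top-D)$ is a nonzero polynomial in $G$, and it vanishes with probability zero.
\end{proof}

\subsection{Proofs of Theorem \ref{thm:and} and Corollary \ref{cor:BM}}

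\begin{proof}[Proof of Theorem \ref{thm:and}]
We show by induction on $m$ that
\begin{equation}\label{eq:claim}
\Phi(D,t):=h_M(D,t)-h_0(D,t)\ge0
\end{equation}
for all $p\ge0$, all $k$ and $M$, all positive semidefinite $D$ and all $t>0$. Both probabilities equal $1$ if $k\le0$. Both equal $0$ if $k>m\wedge p$, because $n_+(GG^\top-D)\le\operatorname{rank}G$. This covers $m=0$, and we may assume that $1\le k\le m\wedge p$.

\textbf{Step 1: singular $D$.} Replacing $(M,D)$ by $(OM,ODO^\top)$, with $O$ orthogonal, changes neither $h_M$ nor $h_0$. So we may assume that $D=\operatorname{diag}(0,D_2)$. Let $g^\top$ be the first row of $G$. Let $G_2$ and $M_2$ consist of the remaining rows of $G$ and $M$. Then
\[
GG^\top-D=\begin{pmatrix}|g|^2&g^\top G_2^\top\\ G_2g&G_2G_2^\top-D_2\end{pmatrix}.
\]
Almost surely $g\ne0$. Choose measurably a $p\times(p-1)$ matrix $P$ whose columns are an orthonormal basis of $g^\perp$, so that $PP^\top=I-gg^\top/|g|^2$. Taking the Schur complement of $|g|^2$ gives
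\[
n_+(GG^\top-D)=1+n_+\big((G_2P)(G_2P)^\top-D_2\big).
\]
Given $g$, the matrix $G_2P$ has the law of $M_2P+\sqrt t\,\Xi'$, where $\Xi'$ is a standard Gaussian $(m-1)\times(p-1)$ matrix. The induction hypothesis, applied conditionally on $g$, yields
\[
h_M(D,t)\ge\Pp\big(n_+(t\,\Xi'\Xi'^\top-D_2)\ge k-1\big).
\]
When $M=0$ this is an equality. Hence (\ref{eq:claim}) holds for singular $D$.

\textbf{Step 2: invertible $D$.} Let $\mathbf W$ be an $m\times m$ matrix of independent Brownian motions. Solve
\[
dB_s=d\mathbf W_s-\tfrac{p-1}2\,B_s^{-\top}ds,\qquad B_0=D^{1/2},
\]
in $GL_m(\R)$, where the coefficients are smooth. The solution exists up to $\tau=\lim_j\tau_j$, where $\tau_j$ is the exit time from $\{|B|<j,\ |\det B|>1/j\}$. By It\^o's formula, $D_s=B_sB_s^\top$ satisfies
\[
dD_s=d\mathbf W_s\,B_s^\top+B_s\,d\mathbf W_s^\top+(m+1-p)I\,ds .
\]
It follows that $\E\tr D_{s\wedge\tau_j}\le\tr D+m^2s$, and so $\E\int_0^{s\wedge\tau}\tr D_y\,dy<\infty$ for every $s$. On $\{\tau<\infty\}$, the martingale part of $D_s$ therefore has a finite bracket, and $D_s$ has a finite limit $D_\tau$ as $s\uparrow\tau$. This limit is singular, since otherwise $B$ would stay in a compact subset of $GL_m(\R)$ up to time $\tau$.

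Fix $t>0$. Equation (\ref{eq:pde}) is the same for $h_M$ and $h_0$. Hence $\Phi(D_{s\wedge\tau_j},t-s\wedge\tau_j)$, $0\le s<t$, is a bounded local martingale, and thus a martingale. Let $j\to\infty$ and use Lemma \ref{lem:cont}. Then use Step 1 on $\{\tau\le s\}$, and $h_M\ge0$ on $\{\tau>s\}$. For $s<t$ we obtain
\[
\Phi(D,t)=\E\,\Phi(D_{s\wedge\tau},t-s\wedge\tau)\ge-\E\big[h_0(D_s,t-s)\one\{\tau>s\}\big].
\]
Now let $s\uparrow t$. On $\{\tau<t\}$ the indicator tends to $0$. On $\{\tau>t\}$, the matrix $D_s$ tends to the positive definite matrix $D_t$. There $h_0(D_s,t-s)\to0$, because $h_0(D',t')\le\Pp(t'|\Xi|^2>\lambda_{\min}(D'))$ for all $(D',t')$. Hence $\Phi(D,t)\ge-\Pp(\tau=t)$. The right side is zero for all but countably many $t$, and $\Phi$ is continuous in $t$. This proves (\ref{eq:claim}).

\textbf{Step 3.} Let $A$ be invertible and put $G=A^{-1}M+\Xi$. Then $s_k(AG)>c$ if and only if $n_+(AGG^\top A^\top-c^2I)\ge k$, that is, $n_+(GG^\top-c^2A^{-1}A^{-\top})\ge k$. The theorem follows from (\ref{eq:claim}) with $t=1$. For singular $A$, approximate $A$ by invertible matrices and recall that the stochastic order is preserved under weak limits.
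\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:BM}]
The functions $e_j(u)=\sqrt2\cos\pi ju$, $j\ge1$, form an orthonormal basis of the mean zero functions in $L^2[0,1]$. Integration by parts gives $\int_0^1e_jW\,du=z_j/(\pi j)$, where the vectors $z_j=-\int_0^1\sqrt2\sin(\pi ju)\,dW_u$ are independent $N(0,I_p)$. Let $G_m$ have rows $\int_0^1e_j(f+W)^\top du$, $j\le m$. It is of the form $M+A\Xi$ with $A=\operatorname{diag}(1/(\pi j))$, and $M=0$ when $f=0$. By Parseval's identity, $G_m^\top G_m\to S(f+W)$. Apply Theorem \ref{thm:and} with $k=p$ and let $m\to\infty$.

Let $c\ge0$. Given $(z_j)_{j>p}$, the quantity $\det(S(W)-cI)$ is a polynomial in $z_1,\dots,z_p$. It is nonzero when these vectors are large multiples of the coordinate vectors. Hence $\Pp(\lambda(W)=c)=0$.
\end{proof}

\subsection{Estimates for the truncation and the deflation}

In this subsection [A]--[D] hold and $\rho\in[0,1]$ is arbitrary. Note that [C] implies $T\Delta\to0$. Let $\xi_i=\int_{t_{i-1}}^{t_i}\sigma^M_{t/T}\sigma_t\,dW_t$ be the martingale part of $\Delta U_i$. The Burkholder--Davis--Gundy inequality gives
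\begin{equation}\label{eq:bdg}
\E|\xi_i|^{2q}\le K\Delta^q .
\end{equation}
For a deterministic function $g$ on $[0,1]$ with total variation $\operatorname{TV}(g)$, integration by parts gives
\begin{equation}\label{eq:erg}
\E\Big|\frac1T\int_0^Tg(t/T)(\Sigma_t-\Omega)\,dt\Big|\le\big(\sup|g|+\operatorname{TV}(g)\big)\,e(T).
\end{equation}

\begin{lemma}\label{lem:trunc}
Let $d_i=\widetilde\Delta V_i-\Delta V_i^c$. Then
\[
T^{-1/2}\sum_{i=1}^n|d_i|=O_\Pp\big(T^{1/2}\Delta^{\varpi(1-r)}\big)=o_\Pp(1),\qquad \sum_{i=1}^n|d_i|^2=o_\Pp(1).
\]
\end{lemma}

\begin{proof}
We have
\begin{equation}\label{eq:deps}
\Delta\epsilon_i=\Delta Z_i-(1-\rho)\sum_{j<i}\rho^{i-1-j}\Delta Z_j ,
\end{equation}
so $\max_i|\Delta V_i^c|\le K(\max_i|\xi_i|+\bar b_n\Delta)$. Here $\bar b_n\Delta=o(\Delta^{1/2})$. By (\ref{eq:bdg}), the event $\{\max_i|\Delta V_i^c|_\infty\le a\Delta^\varpi/2\}$ fails with probability at most $Kn\Delta^{q(1-2\varpi)}\le KT\Delta\to0$.

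On this event, $d_i=\Delta J_i$ when $|\Delta J_i|_\infty\le a\Delta^\varpi/2$, and $|d_i|_\infty\le3a\Delta^\varpi/2$ always. So $|d_i|\le K(|\Delta J_i|\wedge\Delta^\varpi)$. By [C], $\E(|\Delta J_i|\wedge\Delta^\varpi)^j\le K\Delta^{1+\varpi(j-r)}$ for $j=1,2$. Sum over $i$, and note that $T\Delta^{\varpi(2-r)}\le T\Delta^{2\varpi(1-r)}\to0$.
\end{proof}

Let $C_\ell^0$ be $\omega_{11}$ times the average of $(\sigma^M_{t/T})^2$ over the time interval of block $\ell$. Define deterministic weights $w_i^0$ from the $C_\ell^0$ by (\ref{eq:w}). By [B], these weights are bounded above and away from zero, and $\sum_i|w_{i+1}^0-w_i^0|\le K$.

\begin{lemma}\label{lem:weights}
Let $\theta_i=w_i/w_i^0$. Then $\eta_n:=\max_i|\theta_i-1|+n\max_i|\theta_{i+1}-\theta_i|\to0$ in probability.
\end{lemma}

\begin{proof}
Let $\widetilde C_\ell=(|I_\ell|\Delta)^{-1}\sum_{i\in I_\ell}(\xi_i^1)^2$. The triangle inequality, Lemma \ref{lem:trunc} and [D] give
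\[
\max_\ell\big|C_\ell^{1/2}-\widetilde C_\ell^{1/2}\big|\le\bar b_n\sqrt\Delta+K\Big(\frac LT\sum_i|d_i|^2\Big)^{1/2}=o_\Pp(1/L).
\]
The variables $(\xi_i^1)^2-\int_{t_{i-1}}^{t_i}(\sigma^M_{t/T})^2\Sigma_t^{11}dt$ are martingale differences with variance at most $K\Delta^2$. Together with (\ref{eq:erg}), this gives $\E|\widetilde C_\ell-C_\ell^0|\le K(\sqrt{L/n}+Le(T))$. Since $n\ge T^2$ for large $n$,
\[
L\,\E\max_\ell|\widetilde C_\ell-C_\ell^0|\le K\big(L^{5/2}T^{-1}+L^3e(T)\big)\to0 .
\]
Hence $\max_\ell|\log(C_\ell/C_\ell^0)|=o_\Pp(1/L)$. The sequence $-2\log\theta_i$ interpolates these logarithms linearly, between nodes that are at least $\lfloor n/L\rfloor$ apart. The claim follows.
\end{proof}

The weights $w_i$ depend on $W$, so the deflated drift is no longer exogenous. The drift may also be much larger than the martingale part, so that the error in the weights need not be negligible in absolute terms. The next lemma bounds the relative error, uniformly over all paths. This is the reason for the interpolation (\ref{eq:w}).

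\begin{lemma}\label{lem:rel}
Let $\Lambda^0$ be the statistic (\ref{eq:Lambda}) computed with $w^0$ in place of $w$. On $\{\eta_n<1\}$,
\[
\frac{1-\eta_n}{1+\eta_n}\sqrt{\Lambda^0}\le\sqrt\Lambda\le\frac{1+\eta_n}{1-\eta_n}\sqrt{\Lambda^0}.
\]
\end{lemma}

\begin{proof}
For a real sequence $x_1,\dots,x_n$, define the seminorm $\|x\|^2=\min_cn^{-1}\sum_i(x_i-c)^2$. Suppose that $\Delta y_i=\theta_i\Delta x_i$ for $i\ge2$. We may center $x$ without changing its increments. Summation by parts gives
\[
y_i-x_i=\text{constant}+(\theta_i-1)x_i-\sum_{j<i}(\theta_{j+1}-\theta_j)x_j .
\]
Since $\sum_j|x_j|\le n\|x\|$, we get $\|y-x\|\le\eta_n\|x\|$. Apply this with $y_i=v^\top\mathcal V_i$, and with $x$ its analogue for the weights $w^0$. For every $v$, the square root of the numerator in (\ref{eq:Lambda}) changes by a factor in $[1-\eta_n,1+\eta_n]$. So does the square root of the denominator, because $|\theta_i-1|\le\eta_n$.
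\end{proof}

Finally, put $g_n(u)=w^0_{\lceil nu\rceil}\sigma_u^M$ for $u\in(0,1]$, $\Gamma=\Omega/\omega_{11}$, and
\[
W_u^n=\Gamma^{-1/2}\,T^{-1/2}\int_0^{uT}g_n(t/T)\,\sigma_t\,dW_t,\qquad u\in[0,1].
\]

\begin{lemma}\label{lem:fclt}
We have $T^{-1}\sum_i(w_i^0)^2\xi_i\xi_i^\top\to\Gamma$ in probability. Moreover, the bounded Lipschitz distance on $C([0,1],\R^p)$ between the conditional law of $W^n$ given $\F_0$ and Wiener measure tends to $0$ in probability.
\end{lemma}

\begin{proof}
The functions $g_n$ are uniformly bounded and have uniformly bounded variation. As $L\to\infty$, they converge to $\omega_{11}^{-1/2}$ at every continuity point of $\sigma^M$. By (\ref{eq:erg}), $\langle W^n\rangle_u\to uI$ in probability for each $u$. By (\ref{eq:bdg}), the sum in the statement differs from $\Gamma^{1/2}\langle W^n\rangle_1\Gamma^{1/2}$ by a sum of martingale differences of order $n^{-1/2}$ in $L^2$. This proves the first claim.

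Continuous local martingales started at $0$, whose brackets converge in probability to $uI$ for each $u$, converge in law to Brownian motion \cite[Theorem 7.1.4]{EK}. This applies to $W^n$ under $\Pp(\cdot\mid A_n)$, along any subsequence, for any events $A_n\in\F_0$ with probabilities bounded away from zero. Let $\psi$ be bounded and continuous, and let $\varepsilon>0$. Taking
\[
A_n=\big\{\pm\big(\E[\psi(W^n)\mid\F_0]-\E\psi(W)\big)>\varepsilon\big\}
\]
gives a contradiction unless $\Pp(A_n)\to0$. So $\E[\psi(W^n)\mid\F_0]\to\E\psi(W)$ in probability. Let $\psi$ range over a countable convergence determining class. Then every subsequence has a further subsequence along which the conditional laws converge weakly, almost surely. The bounded Lipschitz distance metrizes weak convergence, and the second claim follows.
\end{proof}

\subsection{Proofs of Theorem \ref{thm:size} and Theorem \ref{thm:power}}

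By Lemmas \ref{lem:weights} and \ref{lem:rel}, $\Lambda=(1+o_\Pp(1))\Lambda^0$. Let $H$ be the invertible linear map $(x,y)\mapsto(x,y-\alpha_0^\top x)$, so that $H\Delta V_i^c=(\Delta X_i^c,\Delta\epsilon_i)$. The infimum (\ref{eq:Lambda}) is invariant under invertible linear maps. So $\Lambda^0$ is obtained by replacing $\mathcal V$ in (\ref{eq:Lambda}) with
\[
\mathcal U_i=T^{-1/2}\sum_{j=1}^iw_j^0\,H\widetilde\Delta V_j .
\]

\begin{proof}[Proof of Theorem \ref{thm:size}]
Under $\mathcal H_0$ we have $H\widetilde\Delta V_i=\int_{t_{i-1}}^{t_i}b_t\,dt+\xi_i+Hd_i$. Since
\[
T^{-1}\sum_i\Big|\int_{t_{i-1}}^{t_i}b_t\,dt\Big|^2\le\bar b_n^2\Delta\to0,
\]
Lemmas \ref{lem:trunc} and \ref{lem:fclt} and the Cauchy--Schwarz inequality give $\sum_i\Delta\mathcal U_i\Delta\mathcal U_i^\top\to\Gamma$ in probability. Hence
\[
\Lambda^0=(1+o_\Pp(1))\,\lambda\big(\Gamma^{-1/2}\mathcal U_{\lceil n\cdot\rceil}\big).
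\]
Define the $\F_0$-measurable step function
\[
f_u^n=\Gamma^{-1/2}\,T^{-1/2}\sum_{j\le\lceil nu\rceil}w_j^0\int_{t_{j-1}}^{t_j}b_t\,dt .
\]
The sequence $(f^n)$ need not be tight. By Lemma \ref{lem:trunc} and the tightness of $(W^n)$,
\[
\sup_u\big|\Gamma^{-1/2}\mathcal U_{\lceil nu\rceil}-f_u^n-W_u^n\big|=o_\Pp(1).
\]
The functional $\sqrt{\lambda(x)}=\min_{|v|=1}\|v^\top(x-\bar x)\|_{L^2}$ is $1$-Lipschitz on $L^2$. Therefore
\begin{equation}\label{eq:rep}
\sqrt\Lambda=(1+o_\Pp(1))\Big(\sqrt{\lambda(f^n+W^n)}+o_\Pp(1)\Big).
\end{equation}
If $b=0$, then $f^n=0$ and $\Lambda$ converges in law to $\lambda(W)$.

In general, fix $\varepsilon>0$. Let $\psi:[0,\infty)\to[0,1]$ be Lipschitz, equal to $1$ on $[0,\sqrt c+\varepsilon]$ and to $0$ beyond $\sqrt c+2\varepsilon$. The maps $x\mapsto\psi(\sqrt{\lambda(f+x)})$ are bounded and Lipschitz, uniformly in $f$. Use (\ref{eq:rep}), then Lemma \ref{lem:fclt} conditionally on $\F_0$, and finally Corollary \ref{cor:BM}:
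\begin{align*}
\Pp(\Lambda\le c)&\le\E\,\psi\big(\sqrt{\lambda(f^n+W^n)}\big)+o(1)\\
&\le\sup_{f\in L^2}\E\,\psi\big(\sqrt{\lambda(f+W)}\big)+o(1)
\le F_p\big((\sqrt c+2\varepsilon)^2\big)+o(1).
\end{align*}
Letting $\varepsilon\downarrow0$ gives the first assertion. It holds for every sequence of drifts in [D], and in particular for one that attains the supremum in the theorem up to $1/n$. Together with the case $b=0$, this gives the last assertion.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:power}]
We bound $\Lambda^0$ by the ratio obtained from the last coordinate of $\mathcal U$, whose increments are $T^{-1/2}w_i^0(\Delta\epsilon_i+(Hd_i)^p)$. The superscript $p$ denotes the last coordinate.

From $\epsilon_i=\sum_{j\le i}\rho^{i-j}\Delta Z_j$ and $\Delta/(1-\rho)=T/\beta_n$, we get
\[
\max_i(\E\epsilon_i^2)^{1/2}\le K\sqrt{T/\beta_n}+\bar b_n^ZT/\beta_n .
\]
The same bound holds, up to a constant, for
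\[
\sum_{j\le i}w_j^0\Delta\epsilon_j=w_i^0\epsilon_i-\sum_{j<i}(w_{j+1}^0-w_j^0)\epsilon_j ,
\]
because $w^0$ has bounded variation. With Lemma \ref{lem:trunc}, this shows that the numerator has the order stated in the theorem.

For the denominator, write $\Delta\epsilon_i=\xi_i^p+\zeta_i$, where $\zeta_i=\int_{t_{i-1}}^{t_i}b_t^Z\,dt-(1-\rho)\epsilon_{i-1}$ is $\F_{t_{i-1}}$-measurable. By (\ref{eq:bdg}), (\ref{eq:deps}) and Minkowski's inequality, $\E\zeta_i^4\le K\Delta^2$. So $T^{-1}\sum_i(w_i^0)^2\zeta_i\xi_i^p$ is a sum of martingale differences with variance $O(1/n)$. By Lemma \ref{lem:fclt},
\[
T^{-1}\sum_i(w_i^0\Delta\epsilon_i)^2\ge T^{-1}\sum_i(w_i^0\xi_i^p)^2+o_\Pp(1)=\Gamma_{pp}+o_\Pp(1).
\]
By Lemma \ref{lem:trunc}, the terms $Hd_i$ change the square root of this sum by $o_\Pp(1)$. The denominator therefore exceeds $\Gamma_{pp}/2$ with probability tending to one. This gives the rate, and consistency follows because $c_\delta>0$.
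\end{proof}

\subsection{Proof of Proposition \ref{prop:DF}}

By the proof of Lemma \ref{lem:trunc}, no return is truncated, with probability tending to one. For large $n$, each window contains $k_n-l_n\ge\Delta^{-1}$ returns, and $n\le\Delta^{-2}$. Also $(k_n-l_n)\Delta/T^\gamma\to1$, and the drift contributes $O(\Delta)$ to each return. The exponential tail bound for chi-square variables and a union bound then show that the weights tend to $1$ in probability, uniformly over $i>2k_n$.

Let $\mathcal V^*$ be the cumulated series. The weights are predictable, so Doob's inequality, applied with the weights capped at $2$, shows that the Brownian part of $\mathcal V^*$ is uniformly $O_\Pp(\sqrt T)$. Since $k_n/n\to0$, we obtain, in probability,
\[
\max_{0\le i\le n}\big|T^{-1}\mathcal V_i^*-f(i/n)\big|\to0,\qquad
T^{-1}\sum_i\Delta\mathcal V_i^*\,\Delta\mathcal V_i^{*\top}\to I .
\]
Hence the estimated slope tends to $\kappa$, and
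\[
\max_{0\le i\le n}\big|T^{-1}\widehat\epsilon_i-Q(i/n)\big|\to0,\qquad
T^{-1}\sum_i(\Delta\widehat\epsilon_i)^2\to1+\kappa^2 .
\]
Thus $\sum_i\widehat\epsilon_i^{\,2}$ and $\sum_i\widehat\epsilon_{i-1}^{\,2}$ both equal $nT^2(\int Q^2+o_\Pp(1))$, where $\int Q^2>0$ by linear independence. Moreover
\[
2\sum_i\widehat\epsilon_{i-1}\Delta\widehat\epsilon_i
=\widehat\epsilon_n^{\,2}-\widehat\epsilon_0^{\,2}-\sum_i(\Delta\widehat\epsilon_i)^2
=T^2\big(Q(1)^2-Q(0)^2+o_\Pp(1)\big).
\]
So $\widehat\phi=O_\Pp(1/n)$ and $\widehat\phi^{\,2}\sum_i\widehat\epsilon_{i-1}^{\,2}=O_\Pp(T\Delta)=o_\Pp(T)$. It follows that
\[
\sum_i(\Delta\widehat\epsilon_i-\widehat\phi\,\widehat\epsilon_{i-1})^2=T\big(1+\kappa^2+o_\Pp(1)\big).
\]
Substituting these expressions in the definition of $\Psi$ gives the result. \qed

\end{document}
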